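# One Appended Coordinate Makes Projected Quantum Kernels Identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

A projected Gaussian kernel cannot see a parameter that moves the measured features rigidly. Park et al. recently restored the generic rank of a four-qubit example by appending one product of features. We prove that one appended coordinate suffices in general, and that recovery can be global. For $m$ measured observables, a single polynomial of degree $6m+7$ makes the kernel determine every nonconstant feature map of a polynomially encoded circuit. The same polynomial works at every width and depth, with trainable frequencies, and with unknown metric and bandwidth. For recovery of generic rank with $m\ge2$, the optimal degree is exactly $2m-1$. One random Lipschitz coordinate separates all circuits of polynomial size at inverse-polynomial precision, and hence with polynomially many shots. A precision independent of the circuit is attainable if and only if at least $m$ coordinates are appended. All constructions are classical functions of the existing means.

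## 1 Introduction

A projected quantum kernel compares two inputs through the distance between their vectors of expectation values [1]. Distances are unchanged by rigid motions. The kernel may therefore discard parameter dependence that the circuit produces and the readout records.

Park, Jeong, Shim, and Yoon [2] characterized this loss for a fixed finite data basis and asked how it can be repaired. In a four-qubit family with feature rank four, they proved that no fixed metric or affine expansion gives kernel rank above three. One appended product gives rank four. That construction is specific to the family and is local: they exhibit distinct regular points that still have equal kernels. Their experiments also suggest that the smallest sufficient representation may resolve the restored direction poorly.

We ask what recovery requires for an arbitrary circuit. There are three resources: the number of appended coordinates, their degree, and the precision with which kernel values must be known. Table 1 summarizes the answers.

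**Global recovery with one coordinate.** For each $m$ there is one polynomial $g$, of degree $6m+7$, such that the kernel of $(f,g(f))$ determines any nonconstant feature map $f$ (Theorem 3). The statement covers all circuits whose gate angles are polynomials in the preprocessed data. It includes products of parameters with data, which lie outside the fixed-basis theory of Ref. [2]. No genericity assumption is placed on the circuit or its parameters.

**The degree that recovery requires.** For a given analytic family with $m\ge2$, almost every polynomial of degree $2m-1$ raises the kernel rank to the feature rank. Every polynomial of lower degree fails on a product circuit with one data gate per qubit (Theorem 6). On that circuit, any number of pairwise products leaves the rank at most three.

**Resolution and representation size.** A fixed polynomial coordinate can require precision exponentially small in the depth. A random Lipschitz coordinate avoids this cost and has inverse-polynomial resolution on all circuits of polynomial size (Theorem 8 and Corollary 9). Some loss with depth is unavoidable for every continuous lift with fewer than $m$ coordinates, and it disappears with $m$ coordinates (Theorems 8 and 10).

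**Table 1.** Recovery for $m\ge2$ measured features. Resolution is the worst-case quantity defined in Eq. (6).

| Appended coordinates | Result | Theorem |
|---|---|---|
| Any one polynomial of degree $\le 2m-2$ | Rank deficient on a product circuit | 6(ii) |
| One generic polynomial of degree $2m-1$ | Full generic rank for a given family | 6(i) |
| One generic polynomial of degree $6m+7$ | Global recovery for all circuits and metrics | 3 |
| At most $m-1$ analytic functions | Resolution exponentially small in depth | 10(ii) |
| One random Lipschitz function | Resolution inverse polynomial in circuit size | 8(i) |
| At most $m-1$ continuous functions | Resolution tends to zero with depth | 10(i) |
| At least $m$ random Lipschitz functions | Resolution independent of the circuit | 8(ii) |

**Relation to prior work.** Recovery by appended coordinates, and the bound on rank through a coefficient Gram matrix, come from Ref. [2]. Finite Fourier expansions of circuit features are standard [3]. We use the known expressivity of single-qubit re-uploading circuits [4] to realize our counterexamples.

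The algebraic step is related to uniqueness polynomials, for which $g(u)=g(v)$ forces $u=v$ on nonconstant functions [5]. Shirosaki constructed multivariate examples for algebraically or linearly nondegenerate holomorphic curves [6, 7]. Cornelissen obtained bivariate polynomial injections over function fields [8]. Proposition 2 concerns only trigonometric curves, but it has degree linear in $m$, assumes no nondegeneracy, and permits a low-degree remainder. The last two properties are needed for kernels. Its proof adapts the variational method of Clemens, Ein, and Voisin for curves on generic hypersurfaces [9–11]. Field derivations also implement such a variation in the one-variable uniqueness theorem of Huang and Yao [12].

The resolution bounds use covering arguments of the kind developed for generic and random embeddings [13, 14]. The additional difficulty is that the lifted features are known only up to a rigid motion. The obstruction below $m$ coordinates rests on Gale's multidimensional Hex theorem [15].

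**Scope.** The target of recovery is the measured feature map. Parameters that leave this map unchanged are invisible to every classical lift. The results concern identifiability and statistical separation. They do not provide a training algorithm or a guarantee of better prediction.

## 2 Lifted kernels and the circuit class

Let $\mathcal X$ be the input domain and put $I=[-1,1]$. A circuit and observables $O_1,\dots,O_m$ of norm at most one define a feature map $f:\mathcal X\to I^m$ by $f_j(x)=\operatorname{Tr}[\rho(x)O_j]$.

A *lift* with $s$ coordinates is a map $g$ from feature space to $\mathbb R^s$. Write $\Phi(y)=(y,g(y))$. For a metric $M\succ0$ and bandwidth $\gamma>0$, set

$$
d_f^2(x,x')=\|\Phi(f(x))-\Phi(f(x'))\|_M^2,\qquad k_f=\exp(-\gamma d_f^2). \tag{1}
$$

Without a lift, $f$ and $-f$ have the same kernel for every metric. At least one appended coordinate is therefore necessary.

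Fix a preprocessing map $z:\mathcal X\to\mathbb R^d$ whose image contains an open set. A circuit is *polynomially encoded* if it acts on a fixed state of a finite-dimensional system by finitely many data-independent channels and gates

$$
\exp[-i\,p(z(x))H],
$$

where $H$ is Hermitian and $p$ is a real polynomial. The channels, generators, and polynomials may depend arbitrarily on trainable parameters. Circuits under comparison share the same $z$.

Taking $z=x$ or $z=\arccos x$ coordinatewise covers all 54 settings of Ref. [2]. Quadratic data phases and data-independent noise are also covered.

A family $f_\theta$ on a connected open parameter set is *analytic* if $f_\theta(x)$ is real analytic in $\theta$ for each $x$. Its generic feature and kernel ranks are

$$
r_f=\max_\theta\dim\operatorname{span}_j\{\partial_jf_\theta\},\qquad
r=\max_\theta\dim\operatorname{span}_j\{\partial_jd^2_{f_\theta}\}.
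$$

For a polynomial lift, each maximum is attained on a dense open set, because it is witnessed by an analytic minor. The chain rule gives $r\le r_f$.

Let $\mathcal P_D$ be the space of real polynomials of degree at most $D$ on $\mathbb R^m$. Let $\mathcal T$ be the ring of real $2\pi$-periodic trigonometric polynomials in one variable. It is an integral domain, and degrees add under multiplication.

**Lemma 1 (Reduction to one variable).** *Let $f_1,\dots,f_q$ be scalar features of polynomially encoded circuits. There is an $\mathbb R$-algebra homomorphism $\pi:\mathbb R[f_1,\dots,f_q]\to\mathcal T$ that is injective on $\operatorname{span}\{1,f_1,\dots,f_q\}$.*

*Proof.* Expand each gate in spectral projectors. Every feature becomes a finite sum $\sum_pc_pe^{ip(z(x))}$ over real polynomials with $p(0)=0$.

These exponentials are linearly independent. A relation on an open set extends to $\mathbb R^d$, and we may restrict it to a line through the origin on which the exponents stay distinct. On that line, any relation with nonzero polynomial coefficients can be shortened: divide by one exponential and differentiate until its coefficient disappears. The other coefficients stay nonzero. Repetition leaves a single nonzero term, which is impossible.

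The exponents that occur generate a finitely generated torsion-free group $\Gamma\cong\mathbb Z^a$. Choose a homomorphism $\chi:\Gamma\to\mathbb Z$ that is injective on the finite set consisting of these exponents and zero. By independence, $e^{ip}\mapsto e^{i\chi(p)t}$ defines an algebra homomorphism. It commutes with complex conjugation and is injective on the stated span. ∎

## 3 Global identifiability with one coordinate

Call $g\in\mathcal P_D$ *generic* if its $\binom{m+D}{m}$ coefficients are algebraically independent over $\mathbb Q$. Almost every $g$ is generic. By the Lindemann–Weierstrass theorem, an explicit choice is to use the coefficients $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\dots$, with one prime for each monomial.

**Proposition 2 (Separation of trigonometric curves).** *Let $D\ge6m+7$ and let $g\in\mathcal P_D$ be generic. Suppose that all entries of $u,v\in\mathcal T^m$ have degree at most $L$, and that some entry of $v$ has degree $L\ge1$. If*

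$$
g(v)-a\,g(u)=b \tag{2}
$$

*for some $a\in\mathbb R$ and some $b\in\mathcal T$ of degree at most $L$, then $u=v$.*

*Proof.* We first differentiate Eq. (2) with respect to the coefficients of $g$. Extend these coefficients to a transcendence basis of $\mathbb R$ over $\mathbb Q$. Derivations extend through algebraic extensions in characteristic zero. Hence each monomial $\mu\in\mathcal P_D$ has a derivation $\partial_\mu:\mathbb R\to\mathbb R$ that sends its coefficient in $g$ to one and all other coefficients to zero.

Let $\partial_\mu$ act on $\mathcal T$ through the sine and cosine coefficients. Products of sines and cosines expand with rational coefficients, so this action is a derivation of $\mathcal T$. It does not increase degree. Applying it to Eq. (2) gives

$$
\mu(v)-a\mu(u)=\lambda\cdot X_\mu,
$$

where

$$
\lambda=\bigl(-\nabla g(v),\ a\nabla g(u),\ g(u),\ 1\bigr),\qquad
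X_\mu=(\partial_\mu v,\ \partial_\mu u,\ \partial_\mu a,\ \partial_\mu b).
$$

Taking real linear combinations, we obtain for every $h\in\mathcal P_D$ a vector $X_h\in\mathcal T^{2m+2}$, with entries of degree at most $L$, such that

$$
\lambda\cdot X_h=h(v)-a\,h(u). \tag{3}
$$

Suppose $u\ne v$. Choose a linear form $\ell$ such that $p=\ell(v)$ has degree $L$ and $q=\ell(u)$ differs from $p$. Each requirement excludes only a proper subspace of forms. Define

$$
Z_j=X_{\ell^{j+1}}-qX_{\ell^j}\quad(0\le j<D),\qquad
Y_j=Z_{j+1}-pZ_j\quad(0\le j<D-1).
$$

The entries of $Z_j$ have degree at most $2L$, and those of $Y_j$ have degree at most $3L$. Equation (3) gives

$$
\lambda\cdot Z_j=p^j(p-q),\qquad \lambda\cdot Y_j=0.
$$

Let $W$ be the span of the $Y_j$ over the fraction field of $\mathcal T$, and choose a basis $Y_{j_1},\dots,Y_{j_w}$ among them. Since $\lambda\cdot Z_0\neq0$, we have $Z_0\notin W$ and $w\le2m+1$. By the definition of $Y_j$, we also have $Z_{D-1}\equiv p^{D-1}Z_0$ modulo $W$. Thus

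$$
Z_{D-1}\wedge Y_{j_1}\wedge\dots\wedge Y_{j_w}
=p^{D-1}\,Z_0\wedge Y_{j_1}\wedge\dots\wedge Y_{j_w}\neq0.
$$

Take a nonzero coordinate of this identity. On the left it is a minor of degree at most $(2+3w)L\le(6m+5)L$. On the right it is a nonzero multiple of $p^{D-1}$ in $\mathcal T$, so its degree is at least $(D-1)L$. This forces $D\le6m+6$, a contradiction. ∎

The bandwidth $L$ cancels in the last inequality. This is why the required degree is independent of the circuit.

**Theorem 3 (Universal recovery with one coordinate).** *Let $D\ge6m+7$ and append one generic $g\in\mathcal P_D$. Let $f,f'$ be feature maps of any two polynomially encoded circuits, with $f$ nonconstant. If their lifted kernels agree on all input pairs, then $f=f'$. This holds even if the two kernels use different positive definite metrics and different bandwidths.*

*Proof.* Fix $x_0$ and put $\Psi(x)=\Phi(f(x))-\Phi(f(x_0))$. By polarization, the kernel determines $\gamma\Psi(x)^TM\Psi(x')$.

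As $x'$ varies, these functions of $x$ span the same space as the components of $\Psi$. Indeed, every linear functional on $\operatorname{span}\Psi(\mathcal X)$ is an $M$-inner product with a vector of that span. Equality of kernels therefore implies

$$
\operatorname{span}\{1,f_1,\dots,f_m,g(f)\}=\operatorname{span}\{1,f'_1,\dots,f'_m,g(f')\}. \tag{4}
$$

Suppose $f\ne f'$. Apply Lemma 1 to all $2m$ features and put $u=\pi(f)$, $v=\pi(f')$. Then $u\ne v$, and the largest degree $L$ among their entries is positive. Since Eq. (4) is symmetric, we may assume that $v$ attains it.

By Eq. (4), $g(v)$ is a linear combination of $1,u_1,\dots,u_m,g(u)$. This is a relation of the form (2), so Proposition 2 gives $u=v$, a contradiction. ∎

**Corollary 4 (Kernel equivalence is feature equivalence).** *Use the lift of Theorem 3 with a fixed metric and bandwidth. In every family of polynomially encoded circuits, $k_\theta=k_{\theta'}$ if and only if $f_\theta=f_{\theta'}$ or both feature maps are constant in the input.*

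*Proof.* All constant feature maps give the kernel one. Theorem 3 covers every other case. ∎

With an informationally complete readout, the lifted kernel thus determines every nonconstant state family $\rho(x)$. In particular, it detects common output unitaries whenever they change the states.

## 4 An exact degree boundary for rank recovery

We next determine the least degree needed for the generic differential rank studied in Ref. [2]. The following lemma rules out infinitesimal rigid motions along which $g$ changes by a constant.

**Lemma 5 (No hidden infinitesimal motion).** *Let $m\ge2$, $D\ge2m-1$, and $1\le\nu\le m$. Let $u\in\mathcal T^m$ have $1,u_1,\dots,u_\nu$ linearly independent and $u_i=0$ for $i>\nu$. Let $\mathcal A$ be the space of affine maps $X:\mathbb R^\nu\to\mathbb R^m$ whose first $\nu$ components have a skew-symmetric linear part. For almost every $g\in\mathcal P_D$, the function $\nabla g(u)\cdot X(u)$ is nonconstant for every nonzero $X\in\mathcal A$.*

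*Proof.* For $X\neq0$, let $J_X\subset\mathcal T$ be the image of the linear map $g\mapsto\nabla g(u)\cdot X(u)$. Let $R(X)$ be the rank of this map modulo constants.

Put $V=\{q(u):q\in\mathcal P_{D-1}\}$. The complex span of $1,u_1,\dots,u_\nu$ has a basis with $\nu+1$ distinct leading exponents in $e^{it}$. Sums of $D-1$ of these exponents take at least $\nu(D-1)+1$ values. Hence $\dim V\ge\nu(D-1)+1$.

We use three bounds on $R(X)$.

(a) Choose a linear form $\ell$ with $\ell(u)$ nonconstant and $\ell(X(u))\ne0$. If $X$ is nonconstant, also require $\ell(X(u))$ to be nonconstant. The images $j\,\ell(u)^{j-1}\ell(X(u))$ of $\ell^j$, for $1\le j\le D$, have distinct degrees. Thus $R(X)\ge D-1$ always, and $R(X)\ge D$ for nonconstant $X$.

(b) Suppose $X_i\ne0$ for some $i>\nu$. The image of $y_iq(y)$ is $X_i(u)q(u)$, because $u_i=0$. Hence $J_X\supset X_i(u)V$ and $R(X)\ge\nu(D-1)$.

(c) For any $i$ with $X_i\neq0$, the product rule gives $X_i(u)V\subset J_X+u_iJ_X$. Thus $2\dim J_X\ge2\nu(m-1)+1$, and so $R(X)\ge\nu(m-1)$.

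We have $\dim\mathcal A=(\nu+1)(m-\nu/2)$. Divide $\mathcal A\setminus\{0\}$ into cones as follows.

- Constant maps form a cone of dimension $m\le D-1$, and we use (a).
- If $\nu=1$ or $m=2$, the nonconstant maps form a cone of dimension $2m-1\le D$, and we again use (a).
- If $\nu\ge2$ and $m\ge3$, the nonconstant maps covered by (b) form a cone of dimension at most $2\nu(m-1)\le\nu(D-1)$.
- In that same case, the remaining maps form a cone of dimension at most $\nu(\nu+1)/2\le\nu(m-1)$, and we use (c).

Each cone $S$ is semialgebraic and satisfies $R(X)\ge\dim S$ throughout. Consider the pairs $(g,X)$ with $X\in S$, $|X|=1$, and $\nabla g(u)\cdot X(u)$ constant. They form a semialgebraic set of dimension at most

$$
(\dim S-1)+(\dim\mathcal P_D-\dim S)<\dim\mathcal P_D.
$$

Its projection to $\mathcal P_D$ has measure zero. ∎

**Theorem 6 (Degree $2m-1$ is necessary and sufficient).** *Let $m\ge2$ and fix a positive definite metric.*

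*(i) Consider an analytic family of polynomially encoded circuits with at least one nonconstant feature map. If $D\ge2m-1$, then almost every scalar lift $g\in\mathcal P_D$ gives $r=r_f$.*

*(ii) The product family $\bigotimes_{j=1}^mR_y(\beta_j)R_z(x)R_y(\alpha_j)|0\rangle$ with local Z readout has $r_f=2m$. Every lift by $s$ polynomials of degree at most $D$, where $D\ge1$, gives*

$$
r\le\min\{sD+1,\ D(D+1)/2\}. \tag{5}
$$

*In particular, every scalar lift of degree at most $2m-2$ gives $r<r_f$.*

*Proof.* (i) Completing the square gives $\|(y,w)\|_M^2=|Sy|^2+(\kappa w+\ell(y))^2$, with $S$ invertible, $\kappa>0$, and $\ell$ linear. A linear change of features and an affine bijection of $\mathcal P_D$ therefore reduce the claim to the identity metric.

Choose $\theta_0$ at which both the feature rank and the affine dimension $\nu\geq1$ of $f_\theta(\mathcal X)$ are maximal. Both conditions hold on dense open sets. Put $u=f_{\theta_0}$. After a rigid change of coordinates, its affine hull is $\mathbb R^\nu\times\{0\}$.

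Apply Lemma 1 to $u$, and let $L\ge1$ be the largest degree of an entry of $\pi(u)$. For almost every $g$, Lemma 5 holds for $\pi(u)$ and $g(\pi(u))$ has degree $DL$. Fix such a $g$. Since $DL>L$, the function $g(u)$ is not affine in $u$.

Let $H$ be the derivative of $f_\theta$ at $\theta_0$ in a direction along which the kernel derivative vanishes. It suffices to show $H=0$. Split vectors into their first $\nu$ and last $m-\nu$ components, denoted $\parallel$ and $\perp$.

By maximality of $\nu$, the affine hull of $f_\theta(\mathcal X)$ near $\theta_0$ is spanned by its values at $\nu+1$ fixed inputs. It is the graph of an affine map $B_\theta$, analytic in $\theta$, with $B_{\theta_0}=0$. Differentiating $f_\theta^\perp=B_\theta(f_\theta^\parallel)$ shows that $H^\perp$ is affine in $u$.

For the other components, let $P(x)$ and $Q(x)$ be $(u^\parallel,g(u))$ and $(H^\parallel,\nabla g(u)\cdot H)$ with their values at a base input subtracted. Polarizing the vanishing distance derivative gives

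$$
P(x)\cdot Q(x')+Q(x)\cdot P(x')=0.
$$

The vectors $P(x')$ span $\mathbb R^{\nu+1}$. Choosing a basis among them shows that $Q=AP$ for a fixed matrix $A$. The same identity then makes $A$ skew-symmetric. Consequently there are $X\in\mathcal A$, $b\in\mathbb R^\nu\times\{0\}$, and $c\in\mathbb R$ with

$$
H=X(u)+g(u)\,b,\qquad
\nabla g(u)\cdot X(u)+g(u)\,\nabla g(u)\cdot b=c-b\cdot u.
$$

Apply $\pi$ to the second identity. If $b\ne0$, Lemma 5 for the constant map $b$ shows that the second term on the left has degree greater than $DL$. All other terms have degree at most $DL$. Hence $b=0$. Lemma 5 now gives $X=0$, so $H=0$.

(ii) The features are $f=b+c\cos x$, where $b_j\pm c_j=\cos(\alpha_j\pm\beta_j)$. Hence $r_f=2m$.

The lifted features are polynomials of degree at most $D$ in $\cos x$. Their distances depend only on a symmetric $D\times D$ coefficient Gram matrix, which gives $r\le D(D+1)/2$.

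After completing the square in $M$, the original features contribute only the number $|Sc|^2$. Each of the $s$ remaining coordinates contributes its $D$ nonconstant coefficients. The kernel therefore factors smoothly through $sD+1$ numbers. ∎

When $r<r_f$, the constant rank theorem supplies a parameter curve along which the features change and the kernel does not. The least degree for which the conclusion of Theorem 3 can hold thus lies between $2m-1$ and $6m+7$.

Linear growth of the degree is not caused by the offsets $b_j$. Fixing $\alpha_j=\pi/2$ gives the grouped Hubregtsen family of Ref. [2] with a single input. It has no offsets and has $r_f=m$, so Eq. (5) requires $D\ge m-1$ for a scalar lift. Once four qubits share that input, no collection of pairwise products restores full rank.

## 5 Finite-shot resolution of the recovered features

Exact identifiability does not say how far apart two kernels are. In this section and the next, $\mathcal X$ is path connected and the metric is the identity. For a class $\mathcal F$ of continuous maps $\mathcal X\to I^m$ and $0<\varepsilon\le1$, define the *resolution*

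$$
\Delta_g(\mathcal F,\varepsilon)=\inf\bigl\{\|d_f^2-d_{f'}^2\|_\infty:\ f,f'\in\mathcal F,\ \operatorname{diam}f(\mathcal X)>\varepsilon,\ \|f-f'\|_\infty>\varepsilon\bigr\}. \tag{6}
$$

Feature distances are Euclidean. The diameter condition excludes nearly constant maps, whose kernels are all close to one. For a 1-Lipschitz lift we have $d_f^2\le8m$. At $\gamma=1/m$, a gap $\Delta$ in squared distance therefore gives a kernel gap of at least $e^{-8}\Delta/m$.

We say that $\mathcal F$ has *entropy dimension at most $K$* if, for each $\eta\le1/2$, every subset with pairwise uniform distances greater than $\eta$ has at most $\eta^{-K}$ elements. No Fourier structure is assumed in this section.

### 5.1 A random Lipschitz lift

Put $n=m+s$, with $s\ge1$. For $j\ge1$, triangulate the grid $2^{-j}\mathbb Z^m$ by dividing each cube according to the order of the coordinates. Give every vertex an independent value, uniform in $[-a_j,a_j]^s$, where $a_j=2^{-j}/(2j^2n)$. Let $g_j$ interpolate these values linearly on each simplex, and set

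$$
g=\sum_{j\ge1}g_j. \tag{7}
$$

On a simplex, each partial derivative of a component of $g_j$ is a difference of two vertex values divided by $2^{-j}$. Hence $\operatorname{Lip}g_j\le\sqrt{ms}/(j^2n)\le1/(2j^2)$. Every realization of $g$ is therefore 1-Lipschitz and satisfies $|g|\le1$.

Fix $\varepsilon$ and an integer $N\ge2$. Put $h=\varepsilon/(16\sqrt m\,N)$, let $\rho=2^{-j}$ be the largest power of two strictly below $h/(8\sqrt m)$, and take $0<\eta\le\rho/4$.

Let $\mathcal U$ be a finite set of $N$-tuples in $I^m$, each with pairwise distances at least $h$. We say that $\mathcal U$ *samples* $\mathcal F$ if, for every $f\in\mathcal F$ of diameter greater than $\varepsilon$ and every $x_0$, there are $(\hat u_i)\in\mathcal U$ and inputs $x_1,\dots,x_N$ with

$$
|f(x_i)-\hat u_i|\le\eta,\qquad |f(x_i)-f(x_0)|\le\varepsilon/8.
$$

**Lemma 7 (Probability of an approximate coincidence).** *If $\mathcal U$ samples $\mathcal F$, the lift (7) satisfies*

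$$
\Pr\Bigl[\Delta_g(\mathcal F,\varepsilon)<\frac{\eta^2}{2n}\Bigr]
\le|\mathcal U|\Bigl(\frac{5n^3}{\eta}\Bigr)^{n^2+n}\Bigl(\frac{16j^2n^2\eta}{\rho}\Bigr)^{sN}. \tag{8}
$$

*Proof.* Put $\delta=\eta^2/(2n)$, and suppose a pair $f,f'$ allowed in Eq. (6) has discrepancy less than $\delta$. Choose $x_0$ with $|f(x_0)-f'(x_0)|>\varepsilon$. Take the sampled inputs $x_i$ and write $u_i=f(x_i)$, $v_i=f'(x_i)$.

Since $|y-y'|^2\le|\Phi(y)-\Phi(y')|^2\le2|y-y'|^2$ and $\eta<h/32$,

$$
|v_i-f'(x_0)|^2\le2(\varepsilon/8)^2+\delta\le(\varepsilon/4)^2,\qquad
2|v_i-v_l|^2\ge(h-2\eta)^2-\delta\ge h^2/2\quad(i\ne l).
$$

The $v_i$ are thus at least $h/2$ from each other and at least $5\varepsilon/8$ from every $u_l$.

Lemma 11 in the Appendix gives $Q$ and $\tau$ with $\|Q\|\le1$, $|\tau|\le2\sqrt n$, and $|Q\Phi(u_i)+\tau-\Phi(v_i)|\le\eta$ for every $i$. Round their entries to multiples of $\eta/n^2$. This changes the affine map by at most $\eta$ on $\Phi(I^m)$. There are at most $(5n^3/\eta)^{n^2+n}$ possible results $(\hat Q,\hat\tau)$.

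Define $(\hat v_i,c_i)\in\mathbb R^m\times\mathbb R^s$ by

$$
(\hat v_i,c_i)=\hat Q\Phi(\hat u_i)+\hat\tau.
$$

This point lies within $(2+\sqrt2)\eta\le4\eta$ of $\Phi(v_i)$. Two conditions follow:

(A) the $\hat v_i$ are at least $h/4$ from each other and from every $\hat u_l$;

(B) $|g(\hat v_i)-c_i|\le8\eta$ for every $i$.

We bound the probability of (A) and (B) for a fixed tuple and fixed $(\hat Q,\hat\tau)$. Condition on all scales other than $j$, and on the scale-$j$ values at the vertices of simplices containing the $\hat u_l$. This determines every $\hat v_i$ and $c_i$.

Simplices at scale $j$ have diameter $\rho\sqrt m<h/8$. Under (A), simplices containing different $\hat v_i$ therefore share no vertex, and none of their vertices has been conditioned on. In each, some vertex has barycentric weight at least $1/(m+1)\ge1/n$ at $\hat v_i$. Condition on all values except those at these $N$ vertices.

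The $sN$ components of the $g(\hat v_i)$ are now independent and uniform on intervals of length at least $2a_j/n=\rho/(j^2n^2)$. Thus (B) has probability at most $(16j^2n^2\eta/\rho)^{sN}$. A union bound proves Eq. (8). ∎

### 5.2 Resolution with one coordinate and with $m$ coordinates

**Theorem 8 (Stable recovery).** *There is an absolute constant $C$ such that the lift (7) has the following properties.*

*(i) Let $s=1$. For $K=1,2,\dots$, let $\mathcal F_K$ be a class of entropy dimension at most $K$. With probability at least $0.99$, simultaneously for all $K$ and $\varepsilon$,*

$$
\Delta_g(\mathcal F_K,\varepsilon)\ge\frac{\varepsilon^2}{C\,m^7(K+m^2)^2\log^6(4mK/\varepsilon)}.
$$

*(ii) Let $s\ge m$, and let $\mathcal F_{\rm all}$ contain all continuous maps $\mathcal X\to I^m$. With probability at least $0.99$, simultaneously for all $\varepsilon$,*

$$
\Delta_g(\mathcal F_{\rm all},\varepsilon)\ge\Bigl(\frac{\varepsilon}{m+s}\Bigr)^{C(m+s)/(s-m+1)}.
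$$

*In particular, the resolution is positive for $s=m$ and polynomial in $\varepsilon/m$ for $s=2m$.*

*Proof.* Resolution is nondecreasing in $\varepsilon$, so it suffices to treat powers of two.

Both parts use the same choice of inputs. Given $f$ of diameter greater than $\varepsilon$ and an input $x_0$, follow a path from $x_0$ until $f$ first reaches distance $\varepsilon/16$ from $f(x_0)$. Some coordinate changes by at least $\varepsilon/(16\sqrt m)=Nh$. It therefore takes $N$ consecutive values of $h\mathbb Z$, at inputs $x_1,\dots,x_N$ on this part of the path.

(i) Among the members of $\mathcal F_K$ with diameter greater than $\varepsilon$, take a maximal set with pairwise distances greater than $\eta$. For each selected $\hat f$, take a maximal set of the same kind in $\hat f(\mathcal X)$. The latter has at most $(2n/\eta)^m$ points.

Starting from a preimage of each such point, construct one tuple $(\hat f(x_i))$ as above. These tuples sample $\mathcal F_K$, because $\varepsilon/16+3\eta\le\varepsilon/8$. Their number is at most $\eta^{-K}(2n/\eta)^m$.

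For an absolute constant $C_1$, set

$$
\Lambda=\log(4mK/\varepsilon),\qquad N=\lceil C_1(K+m^2)\Lambda\rceil,\qquad \eta=\frac{\rho}{32j^2n^2}.
$$

The last factor in Eq. (8) equals $2^{-N}$. Since $\rho\ge\varepsilon/(256mN)$, both $j$ and $\log(1/\eta)$ are $O(\Lambda+\log C_1)$. The logarithm of the other factors is thus $O((K+m^2)(\Lambda+\log C_1))$.

For large $C_1$, the failure probability is at most $2^{-N/2}$, and its sum over $K$ and dyadic $\varepsilon$ is below $0.01$. Finally, $\eta^2/(2n)$ is at least a constant multiple of $\varepsilon^2/(m^7N^2j^4)$, which gives the stated bound.

(ii) Keep the coordinate whose values lie in $h\mathbb Z$, and round each of the other $m-1$ coordinates with error at most $\eta/\sqrt m$. The resulting tuples sample $\mathcal F_{\rm all}$, and

$$
|\mathcal U|\le(3m/h)(n/\eta)^{(m-1)N}.
$$

Take $N=4n^2$, so that $n^2+n\le N/2$. For a large absolute $C_1$, the number $B=(n/\varepsilon)^{C_1}$ exceeds $3m/h$, $5n^3$, and $16j^2n^2/\rho$. The right side of Eq. (8) is then at most

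$$
B\,(B/\eta)^{(m-1/2)N}(B\eta)^{sN}\le\bigl(B^n\eta^{\,s-m+1/2}\bigr)^N.
$$

Choose $\eta=B^{-(n+1)/(s-m+1/2)}$, which is at most $1/B\le\rho/4$. The failure probability is at most $B^{-N}$, and its sum over dyadic $\varepsilon$ is below $0.01$. The value $\eta^2/(2n)$ gives the stated bound. ∎

**Corollary 9 (Polynomially many shots suffice).** *Let $z$ be continuous with $|z_i|\le\pi$. For $G\ge d$, consider all circuits on at most $G$ qubits that start from $|0\cdots0\rangle$, apply at most $G$ Pauli rotations with angles $\theta z_i(x)+\theta'$, where $|\theta|,|\theta'|\le2^G$, and measure $m$ Pauli words.*

*There is one scalar lift with the following property for all $G$ and $\varepsilon$. Any two such circuits satisfying the conditions in Eq. (6) can be distinguished by estimating a single lifted distance, at a suitable input pair, from $\operatorname{poly}(m,G,1/\varepsilon)$ shots.*

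*Proof.* There are $2^{O(G(G+m))}$ choices of generators, data indices, and observables. Each choice has at most $2G$ parameters. Its features are $O(G\sqrt m)$-Lipschitz in these parameters, uniformly in the input. Gridding the parameter ranges gives entropy dimension $O(G(G+m))$.

Theorem 8(i) therefore supplies an input pair with an inverse-polynomial gap $\Delta$. An error of at most $\xi$ in every feature changes $d_f^2$ by at most $16m\xi$. By Hoeffding's inequality, $O(m^2\Delta^{-2}\log(2m/\beta))$ shots per observable and input estimate $d_f^2$ within $\Delta/4$ with probability $1-\beta$. ∎

## 6 A sharp boundary in the number of coordinates

We now show that the condition $s\ge m$ in Theorem 8(ii) is necessary, already for circuits without entanglement. Let $\mathcal C_L$ be the feature maps on $\mathcal X=\mathbb R$ of $m$-qubit product circuits with local Z readout. Each qubit receives $L$ data gates $R_z(x)$, interleaved with arbitrary single-qubit gates. By Lemma 12 in the Appendix, $\mathcal C_L$ contains every trigonometric polynomial map of degree at most $L$ with values in $I^m$.

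We use the following form of the Hex theorem [15]. If the points of a cubical grid in dimension $e$ are colored with $e$ colors, then some monochromatic path joins two opposite faces. Consecutive points of the path differ by at most one grid step in each coordinate.

**Theorem 10 (Fewer than $m$ coordinates lose resolution with depth).** *Let $1\le s\le m-1$.*

*(i) If $g:I^m\to\mathbb R^s$ is continuous with modulus of continuity $\omega$, then for all sufficiently large $L$,*

$$
\Delta_g(\mathcal C_L,1/2)\le C_g\,\omega\bigl(L^{-1/(s+1)}\bigr),
$$

*where $C_g$ does not depend on $L$.*

*(ii) If $g$ is also real analytic on the interior of $I^m$, then there are $\varepsilon,c>0$ such that $\Delta_g(\mathcal C_L,\varepsilon)\le e^{-cL}$ for all sufficiently large $L$.*

*Proof.* We compare $f$ with $-f$. Their uniform distance is at least $\operatorname{diam}f(\mathcal X)$. Put $F(y)=g(y)-g(-y)$. The original coordinates contribute equally to the two squared distances, so

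$$
\|d_f^2-d_{-f}^2\|_\infty\le4\|g\|_\infty\operatorname{diam}F(f(\mathcal X)). \tag{9}
$$

It remains to find $f\in\mathcal C_L$ of large diameter along which $F$ is nearly constant.

(i) The claim is immediate for constant $g$. Otherwise put $q=\lfloor L^{1/(s+1)}\rfloor$ and take the grid of spacing $1/q$ in $[-\tfrac12,\tfrac12]^{s+1}\times\{0\}^{m-s-1}$. Choose $\sigma=O(\omega(1/q))$ strictly larger than every coordinate increment of $F$ between neighboring grid points.

Color a grid point $y$ with a residue $a\in\{0,\dots,s\}$ such that every coordinate of $F(y)/\sigma$ is at distance at least $1/2$ from $a+(s+1)\mathbb Z$. Each of the $s$ coordinates excludes at most one residue, so such a color exists.

The Hex theorem gives a simple monochromatic path joining opposite faces. Its increments in $F/\sigma$ are less than one, so no coordinate can cross an excluded interval. Thus $F$ varies by $O(\sigma)$ along the corresponding polygonal curve.

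This curve has diameter at least one and at most $(q+1)^{s+1}$ edges. Its length is therefore $O(q^s)$. Traversing it forward and backward gives a $2\pi$-periodic map with Lipschitz constant $O(q^s)$.

By Jackson's theorem, a trigonometric polynomial map $f$ of degree at most $L$ approximates it within $O(q^s/L)=O(1/q)$. For large $L$, this $f$ lies in $\mathcal C_L$ and has diameter greater than $1/2$. The variation of $F$ along it is $O(\omega(1/q))$. Equation (9) and subadditivity of $\omega$ give the claim.

(ii) Choose an interior point at which $DF$ has maximal rank. This rank is at most $s<m$. By the analytic constant rank theorem, the level set through the point contains a regular analytic arc. Composing the arc with a small multiple of $\cos x$ gives a nonconstant analytic periodic map $u$ with $F(u)$ constant.

The Fourier partial sums of $u$ converge exponentially. For large $L$ they lie in $\mathcal C_L$, have diameter greater than $\varepsilon=\min\{1,\tfrac12\operatorname{diam}u(\mathbb R)\}$, and stay in a compact set on which $F$ is Lipschitz. Equation (9) completes the proof. ∎

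Theorems 8(ii) and 10(i) give an exact threshold. A continuous lift with resolution bounded away from zero over all depths, for each $\varepsilon$, exists if and only if $s\ge m$.

For $s=1$ and fixed $m\ge2$, a volume estimate gives $\mathcal C_L$ entropy dimension $O(L)$. At $\varepsilon=1/2$, the best Lipschitz scalar lifts therefore have resolution between constant multiples of $L^{-2}/\log^6L$ and $L^{-1/2}$.

## 7 Limits and implications

Theorem 3 uses the finite frequency structure of circuit features. For $m\ge2$, the analytic curves $u$ and $-u$ in the proof of Theorem 10(ii) have exactly the same lifted kernel. The theorem therefore cannot extend to arbitrary analytic encodings. Circuits can approximate these curves but cannot realize them, which explains how exact recovery coexists with exponentially poor resolution.

Algebraically independent coefficients are an exact-arithmetic requirement. We do not show that one polynomial with rational coefficients and degree $O(m)$ works at every depth. Theorem 8 is robust to rounding: for given $K$ and $\varepsilon$, a uniform perturbation of $g$ by a small constant multiple of the resolution preserves half of it.

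The resolution bounds are worst-case statements. They identify a cost of small representations that is consistent with the experiments in Ref. [2], but they do not rank the particular designs tested there. Corollary 9 guarantees a distinguishing input pair without giving an efficient way to find it.

## 8 Conclusion

For polynomially encoded circuits, one appended scalar removes all loss of parameter information between a nonconstant feature map and its projected Gaussian kernel. The scalar can be chosen before the circuit, metric, and bandwidth. The degree it requires grows linearly with the number of observables, and for $m\ge2$ the exact threshold for generic rank is $2m-1$. One Lipschitz coordinate gives inverse-polynomial resolution for circuits of polynomial size. Resolution independent of depth requires exactly $m$ coordinates.

Three quantitative questions remain open: the least universal degree between $2m-1$ and $6m+7$, the optimal depth exponent for a Lipschitz scalar lift, and whether exactly $m$ Lipschitz coordinates can give resolution polynomial in $\varepsilon/m$.

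## Appendix: Alignment and circuit realization

Both lemmas use standard arguments. We include proofs for completeness.

**Lemma 11 (Approximate alignment).** *Let $n\ge2$. Suppose corresponding squared distances among $p_1,\dots,p_N$ and among $p'_1,\dots,p'_N$ in $\mathbb R^n$ differ by at most $\delta$. There is a matrix $Q$ with $\|Q\|\le1$ such that, for $\tau=p'_1-Qp_1$ and every $i$,*

$$
|Qp_i+\tau-p'_i|^2\le2n\delta.
$$

*Proof.* Translate so that $p_1=p'_1=0$. By polarization, corresponding inner products differ by at most $3\delta/2$.

For probability weights $w_i$, let $P,P'$ have columns $\sqrt{w_i}\,p_i$ and $\sqrt{w_i}\,p'_i$. Put $A=P^TP$ and $A'=P'^TP'$. The difference $A-A'$ has rank at most $2n$ and Frobenius norm at most $3\delta/2$. Its trace norm is thus at most $2n\delta$.

Polar decomposition gives the equality below, and the final inequality is the Powers–Størmer inequality [16]:

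$$
\min_{Q\in O(n)}\|QP-P'\|_F^2
=\operatorname{Tr}A+\operatorname{Tr}A'-2\|A^{1/2}A'^{1/2}\|_1
\le\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_1.
$$

The function $\sum_iw_i|Qp_i-p_i'|^2$ is linear in $w$ and convex in $Q$. The minimax theorem on the compact convex set $\{\|Q\|\le1\}$ gives one $Q$ for which it is at most $2n\delta$ for every $w$. Point masses give the claim. ∎

**Lemma 12 (Single-qubit realization; cf. Ref. [4]).** *Every real trigonometric polynomial $p$ of degree at most $L$ with $|p|\le1$ is the Z expectation of a single-qubit circuit with $L$ data gates $R_z(x)$.*

*Proof.* By the Fejér–Riesz theorem, $(1\pm p)/2=|A_\pm(\zeta)|^2$ for polynomials $A_\pm$ of degree at most $L$ in $\zeta=e^{ix}$. The vector $\psi=(A_+,A_-)=\sum_{l=0}^L\psi_l\zeta^l$ has unit norm and Z expectation $p$.

If $L\ge1$, the coefficient of $\zeta^L$ in $|\psi|^2$ vanishes, so $\psi_0\perp\psi_L$. Choose a unitary $V$ with $V^\dagger\psi_0\in\mathbb C|0\rangle$ and $V^\dagger\psi_L\in\mathbb C|1\rangle$. Then $\psi=V\operatorname{diag}(1,\zeta)\psi'$, where $\psi'$ is a unit polynomial vector of degree at most $L-1$.

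The matrix $\operatorname{diag}(1,\zeta)$ equals $R_z(x)$ up to a phase. Induction on $L$ completes the construction. ∎
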